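\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\allowdisplaybreaks

\title{\bf Efficiency bounds under covariate-adaptive randomization\\ with many small strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized experiments are often stratified so finely that many strata contain only a few units. \cite{xin} showed that the stratified difference-in-means estimator keeps its usual variance for a diverging number of strata, and asked whether the efficiency bound does too. We determine how far their conclusion can be extended. Our model has $n$ units and $K$ strata whose probabilities are within relative error $\eps$ of $1/K$. The within-stratum variances and the mean and variance of the stratum effects are bounded, while the stratum baselines are unrestricted. When $K$ is proportional to $n$ and $\eps^k\ll n^{-1/2}\ll\eps^{k-1}$, we find the exact asymptotic minimax risk and an optimal design. The resulting efficiency bounds form a staircase that tends to infinity with $k$. When $\eps$ vanishes more slowly than every power of $n$, there is a sharp threshold at $K=2en\log(1/\eps)/\log n$. Below it, the usual variance is attainable under both simple and stratified block randomization. Above it, no covariate-adaptive design and no estimator attain the root-$n$ rate uniformly over the model. For fixed $\eps\in(0,1)$ the threshold has order $n/\log n$. We also obtain the minimax rate when $K$ exceeds $n$ by a polynomial factor.
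\end{abstract}

\section{Introduction}

Clinical trials and field experiments commonly balance treatment within strata formed from baseline covariates \citep{zelen,pocock}. With a fixed number of strata, the analysis of such experiments is well understood. The stratified difference-in-means estimator is asymptotically normal under a wide range of designs \citep{bugni18,bugni19}. In the absence of further covariates, its variance equals the efficiency bound of \cite{hahn}, which remains a lower bound under covariate-adaptive randomization \citep{armstrong,rafi}.

Crossing study sites with prognostic factors can, however, produce a number of strata $K$ comparable to the sample size $n$. \cite{xin} extended the normal limit to diverging $K$. For equally likely strata, they verified their conditions when $K=O(n^\kappa)$, with $\kappa<1/2$ under simple randomization and $\kappa<1$ under stratified block randomization. Their theory requires both arms to be present in every stratum. For larger $K$ they proposed algorithms that discard or impute incomplete strata, and they left both the theory of that regime and the efficiency bound open.

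Their limit theorem bounds only centered within-stratum moments and the variation of the treatment effect. It needs no bound on the differences in outcome level between strata, because the estimator compares units only within a stratum. At this level of generality, a stratum with one unit says nothing about its treatment effect. The strata that do carry information over-represent the more probable ones, so even slight uncertainty about the stratum probabilities matters.

This paper measures that cost. We leave the stratum baselines unrestricted, bound the within-stratum variances and the mean and variance of the stratum effects, and allow each stratum probability to differ from $1/K$ by a relative error $\eps$. There are three contributions. First, when $n/K\to\lambda\in(0,\infty)$ and $\eps^k\ll n^{-1/2}\ll\eps^{k-1}$, the minimax mean squared error is asymptotic to $V_k/n$ for an explicit constant $V_k$. The bound changes at $\eps=n^{-1/2},n^{-1/4},n^{-1/6},\ldots$, and $V_k\to\infty$. Stratified block randomization with Neyman allocation is optimal at every step. Second, when $\eps\to0$ and $\log(1/\eps)=o(\log n)$, the variance of \cite{xin} can be attained below $K=2en\log(1/\eps)/\log n$, and the minimax rate is slower than root-$n$ above it. For fixed $\eps\in(0,1)$, their range cannot be extended beyond order $n/\log n$ by any design or estimator. Third, for $K\ge n^{1+\delta}$ the minimax mean squared error has order $\min_{k\ge0}(\eps^{2k}+K^k/n^{k+1})$.

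The closest lower bound we know is due to \cite{zeng}. For observational studies with binary outcomes, they proved a bound of order $n^{-1}+K^2/(n\log n)^2$. It relies on unknown propensity scores and does not apply when the design is known. They also obtained the upper bound $n^{-1}+K/n^2$ for homogeneous effects, which corresponds to our term $k=1$. \cite{angrist} compared estimators in a model with many small cells, and \cite{miller} studied how fixed-effect methods select the groups in which treatment varies. These papers do not give minimax constants or sharp thresholds over randomization procedures.

Our methods draw on several known ideas. Removing the effect of a nuisance parameter to a prescribed order goes back to \cite{bhattacharyya} and \cite{waterman}; see also \cite{mackey} and \cite{bonhomme}. The constants $V_k$ are of Bhattacharyya type. We show that here they bound the risk of all estimators, including biased ones, using a Gaussian prior in the manner of \cite{pinsker}. Extrapolation from count data follows \cite{good}. Poissonization, moment matching at Chebyshev nodes, and the duality between priors and linear estimators follow \cite{wu} and \cite{polyanskiy}.

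\section{Setup and Assumptions}

\subsection{Setup}

The units $(Y_i(0),Y_i(1),S_i)$, $i=1,\ldots,n$, are independent draws from a distribution $P$, with $S_i\in\{1,\ldots,K\}$. Both $P$ and $K$ may change with $n$. Write $S^{(n)}$ for the vector of strata and $A^{(n)}\in\{0,1\}^n$ for the vector of assignments. We observe $\{Y_i(A_i),A_i,S_i\}_{i=1}^n$ and wish to estimate $\tau=E\{Y_i(1)-Y_i(0)\}$.

For stratum $s$, define the probability, baseline, effect and variances by
\begin{align*}
p(s)&=P(S_i=s), & m(s)&=E\{Y_i(0)\mid S_i=s\},\\
\tau(s)&=E\{Y_i(1)-Y_i(0)\mid S_i=s\}, & \sigma_a^2(s)&=\var\{Y_i(a)\mid S_i=s\}.
\end{align*}
Let $n(s)$ be its sample size and $n_a(s)$ its sample size in arm $a$. Let $D(s)$ be the treated mean minus the control mean in the stratum, with $D(s)=0$ if either arm is empty. Put $\lambda_n=n/K$. For target proportions $\pi_1=\pi$ and $\pi_0=1-\pi$, the variance in Theorem 4.1 of \cite{xin} is the limit of
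\[
V(P)=\sum_{a\in\{0,1\}}\frac{E\{\sigma_a^2(S_i)\}}{\pi_a}+\var\{\tau(S_i)\}.
\]

\subsection{Assumptions}

Fix positive constants $\sigma_0,\sigma_1,\omega,M$, and let $\eps=\eps_n\in[0,1)$. We use the convention $0^0=1$. The class $\cP_n$ consists of all distributions that satisfy the following.

\medskip
(A1) $\sigma_a^2(s)\le\sigma_a^2$ for all $a$ and $s$.

(A2) $|\tau|\le M$ and $\var\{\tau(S_i)\}\le\omega^2$.

(A3) $|Kp(s)-1|\le\eps$ for all $s$.
\medskip

Our lower bounds over designs use only the first of the next two assumptions. Our estimators use both.

\medskip
(B1) Given the strata and potential outcomes, $A^{(n)}$ is drawn by a rule that depends only on $S^{(n)}$ and does not involve $P$.

(B2) Given $S^{(n)}$, assignments in different strata are independent. The number $n_1$ of treated units in a stratum of size $j$ has a law $Q_j$ depending only on $j$. For some $\pi\in(0,1)$,
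\[
\inf_{j\ge2}\rho_j>0,\qquad \sup_{j\ge1}j^2E_{Q_j}(n_1/j-\pi)^4<\infty,\qquad\text{where }\rho_j=Q_j(0<n_1<j).
\]

For a design $Q$, define the minimax risk
\[
R_n(Q)=\inf_{\hat\tau}\sup_{P\in\cP_n}E(\hat\tau-\tau)^2 ,
\]
and let $R_n^*$ be its infimum over all designs satisfying (B1). Below, $c$ and $C$ are positive constants that do not depend on $n$, $K$ or $P$.

\begin{remark}
Assumptions (A1) and (A2) bound the two components of $V(P)$. Assumption (A3) describes a neighborhood of the equal-probability case singled out by \cite{xin}. Our least favorable distributions have normal errors with fixed variances, so they also satisfy the moment and non-degeneracy conditions of their Theorem 4.1. The lower bounds concern performance that is uniform over $\cP_n$. They make no claim about a single outcome distribution held fixed as $n$ grows.
\end{remark}

\begin{remark}
It is essential that $m(s)$ is unrestricted. With bounded baselines and simple randomization, inverse probability weighting is root-$n$ consistent for every $K$ \citep{robins}. However, consider estimators that do not change when a constant is added to all outcomes in one stratum. These include the stratified difference-in-means and the complete-case algorithm of \cite{xin}. Their risk does not depend on the baselines, so our lower bounds hold for them even when $m(s)=0$ for all $s$.
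\end{remark}

\section{Examples}

\begin{example}[Simple randomization]
Each unit is treated independently with probability $\pi$. Then $Q_j=\Bin(j,\pi)$ and $\rho_j\ge2\pi(1-\pi)$ for $j\ge2$, and (B1)--(B2) hold.
\end{example}

\begin{example}[Stratified block randomization]
In a stratum of size $j\ge2$, a uniformly chosen subset of $\max(1,\lfloor\pi j\rfloor)$ units is treated. This satisfies (B1)--(B2). For $\pi\ge1/2$ it is the rule in \cite{xin}; for $\pi<1/2$ the maximum keeps one treated unit in small strata. The assignment of singletons plays no role.
\end{example}

\begin{example}[Neyman blocks]
Let $Q^*$ be the block design that, in a stratum of size $j\ge2$, chooses integers $n_1+n_0=j$ minimizing $\sigma_1^2/n_1+\sigma_0^2/n_0$. By convexity, $|n_1-\pi j|\le1$ with $\pi=\sigma_1/(\sigma_0+\sigma_1)$, so (B1)--(B2) hold. When $\sigma_0=\sigma_1$, we may take the previous example with $\pi=1/2$.
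\end{example}

\begin{remark}
Minimization \citep{pocock} satisfies (B1). Every lower bound on $R_n^*$ therefore applies to it.
\end{remark}

\section{Efficiency Bounds}

We begin with $\lambda_n\to\lambda\in(0,\infty)$. Define the information in a stratum with arm sizes $n_1,n_0$, and its average under a design $Q$, by
\[
J(n_1,n_0)=\Big(\omega^2+\frac{\sigma_1^2}{n_1}+\frac{\sigma_0^2}{n_0}\Big)^{-1},
\qquad J_j=E_{Q_j}J(n_1,j-n_1),
\]
with $J(n_1,n_0)=0$ if an arm is empty. Thus $J_0=J_1=0$. For $N\sim\Poi(\lambda)$ and $k\ge1$, let
\begin{equation}\label{eq:Vk}
V_k(\lambda,Q)=\frac1\lambda\max_{\deg q<k}\frac{[E\{Nq(N)\}]^2}{E\{J_Nq(N)^2\}}-\lambda\omega^2,
\end{equation}
where the maximum is over nonzero real polynomials $q$.

To define an estimator, let $q_n$ be the polynomial of degree less than $k$ solving the linear equations
\begin{equation}\label{eq:normal}
E[\{J_Bq_n(B)-B\}B^r]=0,\qquad r=0,\ldots,k-1,\qquad B\sim\Bin(n,1/K).
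\end{equation}
Put $W(s)=J\{n_1(s),n_0(s)\}\,q_n\{n(s)\}$. Let $\hat\tau_k^*$ be the ratio $\sum_sW(s)D(s)/\sum_sW(s)$ truncated to $[-M,M]$, and set it to zero if the denominator vanishes.

\begin{theorem}\label{thm:eff}
Fix $k\ge1$. Suppose that $\lambda_n\to\lambda\in(0,\infty)$, $n\eps^{2k}\to0$ and $n\eps^{2(k-1)}\to\infty$. For every design $Q$ satisfying (B1)--(B2),
\[
nR_n(Q)\to V_k(\lambda,Q),
\]
and $\hat\tau^*_k$ attains this limit. Furthermore, $nR_n^*\to V_k(\lambda,Q^*)$.
\end{theorem}

\begin{proposition}\label{prop:V}
Let $\lambda\in(0,\infty)$ and let $Q$ satisfy (B1)--(B2).

(i) $V_k(\lambda,Q)$ is non-decreasing in $k$ and tends to infinity.

(ii) $V_2(\lambda,Q)\ge(1+e^{-\lambda})\{(\sigma_0+\sigma_1)^2+\omega^2\}$.

(iii) If $Q$ is simple randomization, then $V_k(\lambda,Q)>V_k(\lambda,Q^*)$ for every $k$.
\end{proposition}

\begin{remark}
The quantity $(\sigma_0+\sigma_1)^2+\omega^2$ equals $\min_\pi\sup_{P\in\cP_n}V(P)$. Hence, in the minimax sense, the efficiency bound does not keep its usual form when $K$ is proportional to $n$. It is not even a function of the limiting stratum sizes and variances, since $np(s)\to\lambda$ uniformly in $s$ for every $k$. It also depends on how fast the stratum probabilities become equal.
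\end{remark}

\begin{remark}
For $k=1$, the estimator uses the weights of random-effects meta-analysis \citep{dersimonian}. Each further equation in \eqref{eq:normal} removes one more power of $\eps$ from the bias. Theorem~\ref{thm:eff} shows that the resulting increase in variance is unavoidable. As usual in minimax theory, the estimator uses the constants that define the class.
\end{remark}

\section{Reweighted Stratified Difference-in-means}

To find how many strata are compatible with the variance $V(P)$, we let $k$ grow with $n$ and use explicit weights. Put $p=1/K$ and $T_k=P\{\Bin(n-1,p)\ge k\}$. For $0\le j,k\le n-1$, define
\[
u_k(j)=\frac1{T_k}\sum_{r\ge k}[x^r]\big\{(1-p)^j(1-x)^j(1-p+px)^{n-1-j}\big\},
\]
where $[x^r]$ extracts the coefficient of $x^r$. Note that $u_k(0)=1$. The reweighted estimator is
\[
\hat\tau_k=\sum_{s:\,n(s)\ge2}\frac{n(s)}{n}\big[1-u_k\{n(s)-1\}\big]\frac{D(s)}{\rho_{n(s)}}.
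\]
For $k=0$ we have $u_0(j)=0$ when $j\ge1$, so singletons are simply dropped. For larger $k$, their weight is redistributed among the other strata. The cost of doing so is governed by
\[
G_k=\Big(\frac{k}{e\lambda_n}\Big)^k .
\]

\begin{theorem}\label{thm:finite}
Let $Q$ satisfy (B1)--(B2). There are constants $c,C,\bar n$, depending only on $\sigma_0,\sigma_1,\omega,M$ and $Q$, such that for $n\ge\bar n$ and every integer $k$ with $\lambda_n\le k\le n^{1/3}$,
\begin{align}
R_n^*&\ge c\min\Big\{\Big(\frac\eps8\Big)^{2(k-1)},\ \frac{e^{-k\eps}G_k}{n}\Big\}-\frac CK,\label{eq:lower}\\
\sup_{P\in\cP_n}E(\hat\tau_k-\tau)^2&\le C\Big(\frac1n+\eps^{2k}+\frac{k^2e^{3k\eps}G_k}{n}\Big).\label{eq:upper}
\end{align}
\end{theorem}

The bias becomes negligible when $k$ exceeds $\log n/\{2\log(1/\eps)\}$, while $G_k$ turns from exponentially small to exponentially large at $k=e\lambda_n$. Equating these values gives
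\[
K_n^*=\frac{2e\,n\log(1/\eps)}{\log n}.
\]

\begin{theorem}\label{thm:threshold}
Let $Q$ satisfy (B1)--(B2). In (i) and (ii), suppose that $\eps\to0$ and $\log(1/\eps)=o(\log n)$.

(i) If $\limsup K/K_n^*<1$, then for a suitable $k=k_n$,
\begin{equation}\label{eq:attain}
\sup_{P\in\cP_n}\big|nE(\hat\tau_k-\tau)^2-V(P)\big|\to0 .
\end{equation}
One may take $k=0$ when $\lambda_n\ge2\log n$ and $k=\lceil\zeta\lambda_n\rceil$ otherwise, for any constant $\zeta$ with $\max(1,e\limsup K/K_n^*)<\zeta<e$.

(ii) If $\liminf K/K_n^*>1$, then $nR_n^*\to\infty$.

(iii) Let $\eps\in(0,1)$ be fixed. If $K\le(1-\eps)n/(2\log n)$, then \eqref{eq:attain} holds with $k=0$. If $K\ge100\log(8/\eps)\,n/\log n$, then $R_n^*\ge n^{-1+\gamma}$ for some $\gamma=\gamma(\eps)>0$ and all large $n$.
\end{theorem}

\begin{remark}
With equally likely strata, the requirement of \cite{xin} that no stratum be empty forces $K\le\{1+o(1)\}n/\log n$, by the coupon collector's theorem. Part (i) goes beyond this by the diverging factor $2e\log(1/\eps)$, and part (ii) shows that the constant $2e$ is best possible. By part (iii), at most a constant factor can be gained when the probabilities may differ by a fixed percentage, however small.
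\end{remark}

\begin{remark}
The threshold is the same for simple and stratified block randomization. The difference between the exponents $1/2$ and $1$ in \cite{xin} therefore does not reflect the number of strata that each design can support in this model. The advantage of blocking appears in the constants, as in Proposition~\ref{prop:V}(iii).
\end{remark}

\section{Variance Estimator}

Below the threshold, the usual normal confidence intervals remain valid. Let $\hat\sigma_a^2(s)$ be the sample variance in arm $a$ of stratum $s$, and define
\[
\hat V=\sum_{s:\,n_0(s),n_1(s)\ge2}\frac{n(s)}n\Big\{\sum_{a\in\{0,1\}}\frac{\hat\sigma_a^2(s)}{\pi_a}+D(s)^2\Big\}-\hat\tau_k^2 .
\]

\begin{theorem}\label{thm:clt}
Assume the conditions and choice of $k$ in Theorem~\ref{thm:threshold}(i), or in the first claim of Theorem~\ref{thm:threshold}(iii). Let $P_n\in\cP_n$ satisfy $\liminf V(P_n)>0$. Suppose that $|\tau(s)|$ and the within-stratum fourth central moments of the potential outcomes are bounded uniformly in $n$ and $s$. Then
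\[
\hat V-V(P_n)\xrightarrow{P}0,\qquad \sqrt n\,(\hat\tau_k-\tau)/\hat V^{1/2}\xrightarrow{d}\cN(0,1).
\]
\end{theorem}

\section{Extension to an Extremely Large Number of Strata}

Theorem~\ref{thm:finite} also shows what remains possible far above the threshold.

\begin{theorem}\label{thm:rates}
Let $Q$ satisfy (B1)--(B2), and let $R_n$ denote either $R_n^*$ or $R_n(Q)$.

(i) If $\lambda_n\to\lambda\in(0,\infty)$ and $\eps\in(0,1)$ is fixed, then $\log(1/R_n)\asymp\log n/\log\log n$.

(ii) If $K\ge n^{1+\delta}$ for a fixed $\delta>0$, then, uniformly in $\eps\in[0,1)$,
\[
R_n\asymp\min_{k=0,1,2,\ldots}\Big(\eps^{2k}+\frac{K^k}{n^{k+1}}\Big).
\]
In this range, $R_n\to0$ if and only if $\eps\to0$ and $K=o(n^2)$.
\end{theorem}

\begin{remark}
Part (i) concerns strata of bounded expected size and unequal probability, the setting for which \cite{xin} designed their two algorithms. In this model neither algorithm, nor any other, converges uniformly at a polynomial rate. In part (ii), $n^{k+1}/K^k$ is the order of the expected number of strata with $k+1$ units. These are the strata needed to reduce the bias from order $\eps^{k-1}$ to order $\eps^k$.
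\end{remark}

\section{Conclusion}

With unrestricted baselines, the number of strata that an experiment can support depends on how accurately the stratum probabilities are known. We have quantified this dependence by exact efficiency bounds in the proportional regime, a sharp threshold when the relative error vanishes slowly, and minimax rates for still larger numbers of strata. Block randomization improves the efficiency bound, but no covariate-adaptive design can raise the threshold.

We have not determined the exact risk at the boundaries $\eps\asymp n^{-1/(2k)}$ between steps. It would also be useful to extend the estimators to unequal reference probabilities, such as those from a registry, and to incorporate regression adjustment.

\begin{thebibliography}{99}

\bibitem[Angrist and Hahn(2004)]{angrist}
Angrist, J. and Hahn, J. (2004). When to control for covariates? Panel asymptotics for estimates of treatment effects. \emph{Review of Economics and Statistics}, 86, 58--72.

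\bibitem[Armstrong(2022)]{armstrong}
Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

\bibitem[Bhattacharyya(1946)]{bhattacharyya}
Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8, 1--14.

\bibitem[Bonhomme et~al.(2024)]{bonhomme}
Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

\bibitem[Bugni et~al.(2018)]{bugni18}
Bugni, F. A., Canay, I. A., and Shaikh, A. M. (2018). Inference under covariate-adaptive randomization. \emph{Journal of the American Statistical Association}, 113, 1784--1796.

\bibitem[Bugni et~al.(2019)]{bugni19}
Bugni, F. A., Canay, I. A., and Shaikh, A. M. (2019). Inference under covariate-adaptive randomization with multiple treatments. \emph{Quantitative Economics}, 10, 1747--1785.

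\bibitem[DerSimonian and Laird(1986)]{dersimonian}
DerSimonian, R. and Laird, N. (1986). Meta-analysis in clinical trials. \emph{Controlled Clinical Trials}, 7, 177--188.

\bibitem[Good and Toulmin(1956)]{good}
Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43, 45--63.

\bibitem[Hahn(1998)]{hahn}
Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66, 315--331.

\bibitem[Mackey et~al.(2018)]{mackey}
Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. In \emph{Proceedings of the 35th International Conference on Machine Learning}.

\bibitem[Miller et~al.(2023)]{miller}
Miller, D. L., Shenhav, N., and Grosz, M. (2023). Selection into identification in fixed effects models, with application to Head Start. \emph{Journal of Human Resources}, 58, 1523--1566.

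\bibitem[Pinsker(1980)]{pinsker}
Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 16, 120--133.

\bibitem[Pocock and Simon(1975)]{pocock}
Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics}, 31, 103--115.

\bibitem[Polyanskiy and Wu(2019)]{polyanskiy}
Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem[Rafi(2023)]{rafi}
Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

\bibitem[Robins and Ritov(1997)]{robins}
Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 285--319.

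\bibitem[Waterman and Lindsay(1996)]{waterman}
Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika}, 83, 1--13.

\bibitem[Wu and Yang(2019)]{wu}
Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47, 857--883.

\bibitem[Xin et~al.(2024)]{xin}
Xin, J., Liu, H., and Ma, W. (2024). Inference under covariate-adaptive randomization with many strata. arXiv:2405.18856.

\bibitem[Zelen(1974)]{zelen}
Zelen, M. (1974). The randomization and stratification of patients to clinical trials. \emph{Journal of Chronic Diseases}, 27, 365--375.

\bibitem[Zeng et~al.(2024)]{zeng}
Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\end{thebibliography}

\appendix

\section{Proof of Main Results}

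Write $f_x(j)=e^{-x}x^j/j!$ for the Poisson mass function and $\varphi$ for the standard normal density.

\subsection{A construction used in the lower bounds}\label{sec:poisson}

Let $\lambda'=(1+\eps)(1+n^{-1/3})\lambda_n$. Given intensities $\xi_s\in[(1-\eps/2)\lambda',\lambda']$, effects $\tau(s)$ and baselines $m(s)$, define $P$ by
\[
p(s)=\frac{\xi_s}{\sum_t\xi_t},\qquad Y_i(a)\mid S_i=s\ \sim\ \cN\{m(s)+a\tau(s),\sigma_a^2\},
\]
with conditionally independent potential outcomes. Then (A1) holds. So does (A3), because $1-\eps/2\le Kp(s)\le(1-\eps/2)^{-1}\le1+\eps$. In each prior below, the baselines are independent $\cN(0,b^2)$ variables, independent of everything else.

Draw independent counts $N_s\sim\Poi(\xi_s)$, list $N_s$ copies of each label $s$ in uniformly random order, and keep the first $n$ labels. Given $\sum_sN_s\ge n$, these are an independent sample from $p(\cdot)$. Since $\sum_s\xi_s\ge n+n^{2/3}$, the event $\sum_sN_s<n$ has probability $o(1)$, uniformly in all parameters.

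Thus, up to $o(1)$ in total variation, the data can be generated from $\{N_s,\tau(s)\}_{s\le K}$ alone, with $n(s)\le N_s$. By (B1), the effects are used only to generate the outcomes. We allow the estimator to see all the $N_s$, which can only lower the minimal risk.

\subsection{Proof of Theorem~\ref{thm:eff}}

\begin{proof}
The assumptions imply $\eps\to0$. Since $J_j>0$ for $j\ge2$, the form $E\{J_Nq(N)r(N)\}$ is an inner product on polynomials. Let $q^*$ be the polynomial of degree less than $k$ such that
\begin{equation}\label{eq:riesz}
E\{J_Nq^*(N)r(N)\}=E\{Nr(N)\}\qquad\text{whenever }\deg r<k.
\end{equation}
By the Cauchy--Schwarz inequality, the maximum in \eqref{eq:Vk} equals $\Gamma=E\{J_Nq^*(N)^2\}$. Taking $r=1$ gives $E\{J_Nq^*(N)\}=\lambda$.

\textbf{Step 1.} We bound the risk of $\hat\tau_k^*$. All error terms in this step are uniform over $\cP_n$ and $s$.

The $J_j$ are bounded, so the linear system \eqref{eq:normal} converges to the non-singular system \eqref{eq:riesz}. Hence the coefficients of $q_n$ converge to those of $q^*$. Let $F(x)=E\{J_Bq_n(B)-B\}$ for $B\sim\Bin(n,x)$. The $r$th derivative in $x$ of the binomial mass function is that mass function times a polynomial of degree $r$ in the count. So \eqref{eq:normal} gives $F^{(r)}(1/K)=0$ for $r<k$.

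Also, $F^{(k)}(x)$ is $n!/(n-k)!$ times the $\Bin(n-k,x)$ mean of the $k$th forward difference of $j\mapsto J_jq_n(j)-j$. It is therefore $O(n^k)$ for $x\le2/K$. By Taylor's theorem,
\[
EW(s)=np(s)+O(\eps^k).
\]
Put $U=\sum_sW(s)\{D(s)-\tau\}$. We have $\sum_sp(s)\{\tau(s)-\tau\}=0$ and $\sum_s\{\tau(s)-\tau\}^2\le K\omega^2/(1-\eps)$. Hence $EU=O(K\eps^k)=o(\sqrt n)$.

Write $v(s)=\sum_a\sigma_a^2/n_a(s)$, and read $W(s)^2v(s)$ as zero if an arm is empty. Then
\[
\var[W(s)\{D(s)-\tau\}]\le E\{W(s)^2v(s)\}+\{\tau(s)-\tau\}^2\var\{W(s)\}.
\]
The two moments of $W(s)$ on the right converge to limits that do not depend on $s$. Moreover,
\[
E\{W(s)^2v(s)\}+\omega^2\var\{W(s)\}=E[J_{n(s)}q_n\{n(s)\}^2]-\omega^2\{EW(s)\}^2\to\Gamma-\omega^2\lambda^2.
\]
Lemma~\ref{lem:var} now gives $EU^2/n\le V_k(\lambda,Q)+o(1)$.

Fix $\delta\in(0,1)$. If the $n(s)$ were independent $\Poi\{np(s)\}$ variables, then $\sum_sW(s)$ would have mean $n+o(n)$ and fourth central moment $O(n^2)$. It would fall below $(1-\delta)n$ with probability $O(n^{-2})$. The multinomial law is obtained by conditioning on $\sum_sn(s)=n$, an event of probability at least $cn^{-1/2}$. So the actual probability is $O(n^{-3/2})$, and
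\[
nE(\hat\tau_k^*-\tau)^2\le\frac{EU^2}{(1-\delta)^2n}+O(n^{-1/2}).
\]
Letting $\delta\downarrow0$ proves the upper bounds on $R_n(Q)$ and on $R_n^*\le R_n(Q^*)$.

\textbf{Step 2.} We construct a prior. Fix $\omega_0\in(0,\omega)$. For the rest of the proof, compute $J$, $q^*$ and $\Gamma$ with $\omega_0$ in place of $\omega$. Fix also a polynomial $q$ of degree less than $k$.

Let $\mu$ be uniform on the points $\lambda'\{1-i\eps/(2k)\}$, $0\le i<k$, and put $\bar f(j)=\int f_\xi(j)\,d\mu(\xi)$. Since $\partial_\lambda^rf_\lambda(j)/f_\lambda(j)$ is a polynomial of degree exactly $r$ in $j$, we can write
\[
q(j)f_\lambda(j)=\sum_{r<k}c_r\,\partial_\lambda^rf_\lambda(j).
\]
Replace each derivative by the backward difference quotient at $\lambda'$ with step $\lambda'\eps/(2k)$; for $k=1$ no differences are needed. The sum becomes $\int h(\xi)f_\xi(j)\,d\mu(\xi)$ for a function $h$ with $\max|h|=O(\eps^{-(k-1)})=o(\sqrt K)$. Define
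\[
\tilde q(j)=\frac{\int h(\xi)f_\xi(j)\,d\mu(\xi)}{\bar f(j)}.
\]
Each difference quotient equals the derivative at an intermediate point. For $x,x'$ close to $\lambda$, we have $|\partial_x^rf_x(j)|\le C(1+j)^rf_x(j)$ and $f_x(j)\le C(3/2)^jf_{x'}(j)$. Consequently, for large $n$,
\begin{equation}\label{eq:qtilde}
|\tilde q(j)|\le C2^j,\qquad\text{and}\qquad\tilde q(j)\to q(j)\text{ for each }j.
\end{equation}

Choose $t_n\to\infty$ with $t_n^2\max|h|/\sqrt K\to0$, and let $\psi(z)=zI\{|z|\le t_n\}$. Draw $\beta\sim\cN(0,1)$. Given $\beta$, draw $(\xi_s,z_s)$ independently from
\[
\{1+K^{-1/2}\psi(\beta)h(\xi)\psi(z)\}\,d\mu(\xi)\,\varphi(z)\,dz.
\]
For large $n$ this is a probability law with $\xi$-marginal $\mu$. Set $\tau(s)=\omega_0z_s$, and use Section~\ref{sec:poisson} with any sequence $b\to\infty$.

Let $\bar z=K^{-1}\sum_sz_s$ and $g=E\{q(N)(N/\lambda-1)\}$. By \eqref{eq:qtilde},
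\[
\int h\,d\mu=\sum_j\bar f(j)\tilde q(j)=O(1),\qquad
\int h(\xi)\Big(\frac{\xi}{\lambda'}-1\Big)d\mu=\sum_j\bar f(j)\tilde q(j)\Big(\frac j{\lambda'}-1\Big)\to g.
\]
Thus $\sqrt K\bar z=O_P(1)$. Given $\beta$, the sum $K^{-1/2}\sum_s(\xi_s/\lambda'-1)z_s$ has mean tending to $g\beta$ and variance $O(\eps^2)$. As $\sum_s\xi_s=K\lambda'\{1+O(\eps)\}$, we obtain
\begin{equation}\label{eq:target}
\sqrt K\,\tau=\omega_0(\sqrt K\bar z+g\beta)+o_P(1).
\end{equation}
In addition, $\sum_sp(s)\tau(s)^2\to\omega_0^2$ in probability. So the prior gives $\cP_n$ probability tending to one.

\textbf{Step 3.} We pass to a Gaussian model. Given $\beta$, the pair $(N_s,z_s)$ has density
\[
\bar f(j)\varphi(z)\{1+\delta_j\psi(z)\},\qquad\delta_j=K^{-1/2}\psi(\beta)\tilde q(j).
\]
Since $|\tilde q|\le\max|h|$, we have $t_n\sup_j|\delta_j|\to0$. In $L^2(\varphi)$,
\begin{align*}
\big\|\{1+\delta_j\psi(z)\}^{1/2}-1-\delta_jz/2\big\|&\le C\delta_j^2+|\delta_j|\,\|z-\psi(z)\|,\\
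\big\|\{\varphi(z-\delta_j)/\varphi(z)\}^{1/2}-1-\delta_jz/2\big\|&\le C\delta_j^2 .
\end{align*}
For fixed $\beta$, the squared Hellinger distance to $\bar f(j)\varphi(z-\delta_j)$ is therefore $o(1)\sum_j\bar f(j)\delta_j^2=o(1/K)$. Take products over $s$ and integrate over $\beta$ by dominated convergence. Up to $o(1)$ in total variation, we may then assume that the $N_s$ are independent with law $\bar f$ and that
\[
z_s=K^{-1/2}\beta\,\tilde q(N_s)+e_s,
\]
where $\beta,e_1,\ldots,e_K$ are independent standard normal variables, independent of the counts.

Condition on the counts, $S^{(n)}$ and $A^{(n)}$. After the normal baseline is integrated out, the outcomes in stratum $s$ are equivalent to one normal observation with mean $\omega_0z_s$ and variance
\[
v_b(s)=\frac{\sigma_1^2}{n_1(s)}+\frac1{b^{-2}+n_0(s)/\sigma_0^2}\in(0,\infty].
\]
Put $\alpha_s=\omega_0^2/\{\omega_0^2+v_b(s)\}$. Then $\alpha_s=\omega_0^2J\{n_1(s),n_0(s)\}+O(b^{-2})$, uniformly in the arm sizes.

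Given $\beta$ and the data, the $z_s$ are independent with variances $1-\alpha_s$, and their means have slopes $K^{-1/2}(1-\alpha_s)\tilde q(N_s)$ in $\beta$. The posterior precision of $\beta$ is $1+K^{-1}\sum_s\alpha_s\tilde q(N_s)^2$. Hence the posterior law of $\sqrt K\bar z+g\beta$ is normal with variance
\[
\Sigma_n=\frac1K\sum_s(1-\alpha_s)+\frac{\{g+K^{-1}\sum_s(1-\alpha_s)\tilde q(N_s)\}^2}{1+K^{-1}\sum_s\alpha_s\tilde q(N_s)^2}.
\]

\textbf{Step 4.} We evaluate the limit. First suppose that (B2) holds. At most $\sum_sN_s-n=o_P(K)$ strata have $n(s)\ne N_s$. Redraw the arm sizes in those strata from $Q_{N_s}$. By \eqref{eq:qtilde} and the Cauchy--Schwarz inequality, this changes each average in $\Sigma_n$ by $o_P(1)$. The summands are now independent and identically distributed with bounded variances. Thus
\[
\omega_0^2\Sigma_n\xrightarrow{P}\Sigma(q):=\omega_0^2-\omega_0^4EJ_N+\frac{\omega_0^2[E\{q(N)(N/\lambda-\omega_0^2J_N)\}]^2}{1+\omega_0^2E\{J_Nq(N)^2\}}.
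\]
Now take any sequence of designs satisfying (B1). A Gaussian posterior variance cannot increase when observations become more precise. Since $n(s)\le N_s$, we get a lower bound on $\Sigma_n$ by replacing $\alpha_s$ with its maximum over all allocations of $N_s$ units. That maximum is $\omega_0^2J_{N_s}+O(b^{-2})$, with $J_j$ computed under $Q^*$. Hence $\omega_0^2\Sigma_n\ge\Sigma(q)-o_P(1)$, with $\Sigma(q)$ computed under $Q^*$.

Fix $L>0$ and use the loss $\min\{K(\hat\tau-\tau)^2,L\}$. It is a bounded Lipschitz function of $\sqrt K(\hat\tau-\tau)$. So the total variation errors, the remainder in \eqref{eq:target} and the event $P\notin\cP_n$ change its expectation by $o(1)$, uniformly over estimators and designs. For a normal posterior, this loss is minimized by the posterior mean. Writing $R_n$ for the relevant minimax risk, we obtain
\[
\liminf KR_n\ge E\min\{\Sigma(q)Z^2,L\},\qquad Z\sim\cN(0,1).
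\]
Letting $L\to\infty$ gives $\liminf KR_n\ge\Sigma(q)$.

Finally, take $q=t(q^*/\lambda-\omega_0^2)$, and put
\[
H=E[J_N\{q^*(N)/\lambda-\omega_0^2\}^2]=\Gamma/\lambda^2-2\omega_0^2+\omega_0^4EJ_N.
\]
By \eqref{eq:riesz}, the fraction in $\Sigma(q)$ equals $\omega_0^2t^2H^2/(1+\omega_0^2t^2H)$, which tends to $H$ as $t\to\infty$. Therefore $\liminf nR_n\ge\Gamma/\lambda-\lambda\omega_0^2$. The right side is continuous in $\omega_0$, and letting $\omega_0\uparrow\omega$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:V}}

\begin{proof}
(i) Monotonicity is immediate from \eqref{eq:Vk}. If $V_k$ were bounded, then $[E\{Nq(N)\}]^2\le CE\{J_Nq(N)^2\}$ for all polynomials $q$. Polynomials are dense in $L^2(f_\lambda)$, and both sides are continuous on that space. The inequality would then hold for $q(j)=I\{j=1\}$, which is impossible since $J_1=0$.

(ii) Take $q(j)=\omega^2j+(\sigma_0+\sigma_1)^2$. By the Cauchy--Schwarz inequality, $J_j\le j/q(j)$. Put $x=E\{Nq(N)\}=\omega^2\lambda^2+\lambda q(1)$ and $y=\lambda e^{-\lambda}q(1)$. Since $J_1=0$, we have $E\{J_Nq(N)^2\}\le x-y$. The maximum in \eqref{eq:Vk} is thus at least $x^2/(x-y)\ge x+y$, which gives the claim.

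(iii) For every $j\ge2$, the design $Q^*$ maximizes $J(n_1,j-n_1)$, whereas simple randomization leaves an arm empty with positive probability. So $J_j$ is strictly smaller under simple randomization. Evaluate \eqref{eq:Vk} at the maximizer for $Q^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
\textbf{Step 1.} We prove \eqref{eq:upper}. Let $\Delta(s)$ and $\tilde\tau$ be as in Lemma~\ref{lem:oracle}. Since $u_k(0)=1$,
\[
\tilde\tau-\hat\tau_k=\frac1n\sum_{s:\,n(s)\ge1}n(s)\,u_k\{n(s)-1\}\,\Delta(s).
\]
For any function $g$, we have $E[n(s)g\{n(s)-1\}]=np(s)Eg(B_s)$ with $B_s\sim\Bin\{n-1,p(s)\}$. The mean of $\tilde\tau-\hat\tau_k$ is therefore $\sum_sp(s)\tau(s)Eu_k(B_s)$. As $K\ge n^{2/3}$, Lemma~\ref{lem:var} applies for large $n$. With Lemma~\ref{lem:oracle}, it gives
\[
\var(\tilde\tau-\hat\tau_k)\le\frac Cn\sum_sp(s)\{1+\tau(s)^2\}\,E\{(B_s+1)u_k(B_s)^2\}.
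\]
By (A2), $\sum_sp(s)\tau(s)^2\le M^2+\omega^2$. Lemma~\ref{lem:weights} now yields
\begin{equation}\label{eq:gap}
E(\hat\tau_k-\tilde\tau)^2\le C\big(\eps^{2k}+k^2e^{3k\eps}G_k/n\big).
\end{equation}
Since $E(\tilde\tau-\tau)^2\le C/n$, inequality \eqref{eq:upper} follows.

\textbf{Step 2.} For \eqref{eq:lower}, we construct two priors. Put
\[
d=\frac1{30}\min\big\{(\eps/8)^{k-1},\ (e^{-k\eps}G_k/n)^{1/2}\big\}.
\]
We may assume $Kd^2\ge100$, since otherwise the right side of \eqref{eq:lower} is negative for a suitable $C$. In particular, $\eps>0$ or $k=1$.

Take $y_i,\nu_i$ from Lemma~\ref{lem:extrap}, and let $x_i=\lambda'(1-y_i)$ and $\gamma_i=d\nu_i/(1-y_i)$. Then $\sum_i|\gamma_i|\le1/2$. For $\theta\in\{-1,0,1\}$, define a law of $(\xi,z)$, with $z\in\{-1,1\}$, as follows. Put mass $(|\gamma_i|+\theta z\gamma_i)/2$ at $(x_i,z)$, and add the remaining mass in equal parts to $(\lambda',1)$ and $(\lambda',-1)$. Draw the $(\xi_s,z_s)$ independently from this law. Set $\tau(s)=\omega_1z_s$ with $\omega_1=\min(\omega,M)$, and use Section~\ref{sec:poisson}. Every resulting $P$ belongs to $\cP_n$.

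We have $E(\xi z)=\theta\sum_i\gamma_ix_i=\theta d\lambda'$ and $\xi\le\lambda'$. For $\theta=\pm1$, Chebyshev's inequality gives
\begin{equation}\label{eq:sep}
\Pr(\theta\tau\ge\omega_1d/2)\ge1-\frac4{Kd^2}\ge0.96 .
\end{equation}

\textbf{Step 3.} We show that $\theta$ cannot be recovered. Consider the reduced observations $O_s=(N_s,\,z_sI\{N_s\ge2\})$. The law $\bar f$ of $N_s$ does not depend on $\theta$, and $\bar f\ge f_{\lambda'}/2$. Let $a_j=\sum_i\nu_if_{x_i}(j)$. Using $f_x(j)=xf_x(j-1)/j$, we get
\[
\Pr(N_s=j,\ z_s=z)=\frac12\Big\{\bar f(j)+\theta z\,\frac{d\lambda'a_{j-1}}{j}\Big\},\qquad j\ge1.
\]
So the chi-square divergence of the law of $O_s$ under $\theta=\pm1$ from its law under $\theta=0$ is
\[
\chi^2=\sum_{j\ge2}\frac{(d\lambda'a_{j-1}/j)^2}{\bar f(j)}
\le d^2\lambda'\sum_{j\ge1}\frac{a_j^2}{f_{\lambda'}(j)}
\le d^2\lambda'\sum_{r\ge k}\frac{(\lambda')^r}{r!},
\]
where the last step is Lemma~\ref{lem:extrap}. Since $\lambda_n\le k\le n^{1/3}$ and $\lambda'/\lambda_n\le1+\eps+2n^{-1/3}$,
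\[
\sum_{r\ge k}\frac{(\lambda')^r}{r!}\le\Big(\frac{\lambda_n}k\Big)^ke^{k\lambda'/\lambda_n}\le\frac{e^{2+k\eps}}{G_k}.
\]
As $K\lambda'\le4n$, it follows that $K\chi^2\le4e^2/900<1/30$. The total variation distance between the laws of $(O_1,\ldots,O_K)$ under $\theta=1$ and $\theta=-1$ is therefore at most $(e^{1/30}-1)^{1/2}<0.19$.

A stratum with $N_s\le1$ contributes at most one outcome. Replacing its effect by zero changes the conditional law of that outcome by $O(1/b)$ in total variation. After these replacements, the data can be generated from $(O_1,\ldots,O_K)$ without knowing $\theta$. Take $b=nK$, so that the total change is $o(1)$.

For large $n$, the two laws of the data are thus within total variation distance $0.2$. If $\theta$ is uniform on $\{-1,1\}$, every estimator has $\theta\hat\tau\le0$ with probability at least $0.4$. By \eqref{eq:sep}, $|\hat\tau-\tau|\ge\omega_1d/2$ with probability at least $1/3$. Hence $R_n^*\ge\omega_1^2d^2/12$.
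\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
In (i) and (ii), put $k^\circ=\log n/\{2\log(1/\eps)\}$. Then $k^\circ\to\infty$, $k^\circ=o(\log n)$, $\eps^{2k^\circ}=1/n$ and $e\lambda_n=k^\circ K_n^*/K$.

(i) Here $\lambda_n\to\infty$. By Lemma~\ref{lem:oracle}, it suffices to show that
\begin{equation}\label{eq:equiv}
\sup_{P\in\cP_n}nE(\hat\tau_k-\tilde\tau)^2\to0 .
\end{equation}
For $k=0$, we have $\tilde\tau-\hat\tau_0=n^{-1}\sum_{s:\,n(s)=1}\tau(s)$. There are at most $n$ terms, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:k0}
E(\hat\tau_0-\tilde\tau)^2\le\sum_sp(s)\tau(s)^2\{1-p(s)\}^{n-1}\le Ce^{-(1-\eps)\lambda_n}.
\end{equation}
This is $o(1/n)$ when $\lambda_n\ge2\log n$. Otherwise $k=\lceil\zeta\lambda_n\rceil$ lies in $[\lambda_n,n^{1/3}]$ for large $n$, and $k\ge(1+\delta)k^\circ$ for some fixed $\delta>0$. Thus $n\eps^{2k}\le n^{-\delta}$, while $k^2e^{3k\eps}G_k=\{\zeta/e+o(1)\}^k\to0$. Now \eqref{eq:gap} gives \eqref{eq:equiv}.

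(ii) Choose $\delta\in(0,1/2)$ with $e\lambda_n\le(1-2\delta)k^\circ$ for large $n$, and take $k=\lceil(1-\delta)k^\circ\rceil$. Then
\[
n(\eps/8)^{2(k-1)}\ge n^{\delta-o(1)},\qquad e^{-k\eps}G_k\ge\Big\{\frac{1-\delta}{1-2\delta}-o(1)\Big\}^k,\qquad \frac nK\le k=o(\log n).
\]
The first two quantities are of larger order than $k$, so \eqref{eq:lower} gives $nR_n^*\to\infty$.

(iii) In the first case, \eqref{eq:k0} gives \eqref{eq:equiv}, and Lemma~\ref{lem:oracle} applies. In the second, take $k=\lfloor\log n/\{4\log(8/\eps)\}\rfloor$. For large $n$ we have $\lambda_n\le k/e^3$, so $e^{-k\eps}G_k\ge e^k$. Also $(\eps/8)^{2(k-1)}\ge n^{-1/2}$ and $1/K\le k/n$. The claim follows from \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
By \eqref{eq:equiv} and Lemma~\ref{lem:oracle}, $\sqrt n(\hat\tau_k-\tau)=L_1+L_2+o_P(1)$, with $L_1,L_2$ as in that lemma. It suffices to work along subsequences on which $\var\{\tau(S_i)\}\to V_B$ and $\sum_aE\{\sigma_a^2(S_i)\}/\pi_a\to V_W$.

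The summands of $L_1$ are independent and bounded, so $Ee^{\mathrm itL_1}\to e^{-t^2V_B/2}$. Given $(S^{(n)},A^{(n)})$, the summands of $L_2$ are independent and centered, with bounded fourth moments. By (B2),
\[
\frac1nE\sum_s|n_a(s)-\pi_an(s)|\le\frac CnE\sum_sn(s)^{1/2}\le C\lambda_n^{-1/2}\to0 .
\]
So the conditional variance of $L_2$, namely $n^{-1}\sum_{s,a}n_a(s)\sigma_a^2(s)/\pi_a^2$, tends to $V_W$ in probability. By Lyapunov's theorem, its conditional characteristic function tends to $e^{-t^2V_W/2}$ in probability. Since $L_1$ is a function of $S^{(n)}$, we conclude that $L_1+L_2\xrightarrow{d}\cN(0,V_W+V_B)$.

Let $r(s)=\sum_a\sigma_a^2(s)/\pi_a+\tau(s)^2$, which is bounded. Let $\hat r(s)$ be the expression in braces in $\hat V$, and set it to zero for the omitted strata. The moment assumptions give
\[
E\{|\hat r(s)-r(s)|\mid S^{(n)},A^{(n)}\}\le C\{1+\min_an_a(s)\}^{-1/2}.
\]
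Both arm sizes in the stratum of unit $1$ tend to infinity in probability. Hence the mean of $\sum_s\{n(s)/n\}|\hat r(s)-r(s)|$ tends to zero. Finally, $n^{-1}\sum_ir(S_i)=V(P_n)+\tau^2+o_P(1)$ and $\hat\tau_k^2=\tau^2+o_P(1)$. This proves the consistency of $\hat V$, and Slutsky's theorem gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

\begin{proof}
(i) With $k=\lfloor\log n/(2\log\log n)\rfloor$, the last term of \eqref{eq:upper} is $n^{-1/2+o(1)}$, so $R_n\le C\eps^{2k}$. With $k=\lfloor2\log n/\log\log n\rfloor$, we have $e^{-k\eps}G_k/n=n^{1+o(1)}$, so \eqref{eq:lower} gives $R_n\ge c(\eps/8)^{2k}$.

(ii) Put $e_k=\eps^{2k}$ and $t_k=K^k/n^{k+1}$. These sequences are non-increasing and increasing, respectively, and $t_0\le e_0$. Let $k$ be the first positive integer with $t_k\ge e_k$. Then $k\le\lceil1/\delta\rceil$, and $r=\min(e_{k-1},t_k)$ satisfies
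\[
\frac1n\le r\le\min_{j\ge0}(e_j+t_j)\le2r.
\]
For bounded $j\ge1$ we have $G_j/n\asymp t_j$. Since $1/K=o(r)$, inequality \eqref{eq:lower} gives $R_n\ge cr$. By \eqref{eq:upper}, $\hat\tau_k$ has risk $O(t_k)$. If $k\ge2$, then $\hat\tau_{k-1}$ has risk $O(e_{k-1})$; if $k=1$, the constant estimator $0$ does. Hence $R_n\asymp r$.

The last assertion follows from $\min(e_0,t_1)\le\min_j(e_j+t_j)\le e_1+t_1$ and $r\ge e_k\ge\eps^{2\lceil1/\delta\rceil}$.
\end{proof}

\section{Auxiliary Results}

\subsection{Sums over strata}

\begin{lemma}\label{lem:var}
Let $p_{\max}=\max_sp(s)\le1/2$. Suppose that $X_1,\ldots,X_K$ are square integrable and independent given $S^{(n)}$, and that $E(X_s\mid S^{(n)})$ depends only on $n(s)$. Then
\[
\var\Big(\sum_sX_s\Big)\le(1+4p_{\max})\sum_s\var(X_s).
\]
\end{lemma}

\begin{proof}
By the law of total variance, we may assume that $X_s$ is a function of $n(s)$. Let $Z_{is}$ be the standardized indicator of $S_i=s$, and put $\theta_s=[p(s)/\{1-p(s)\}]^{1/2}\le1$. Then $E(Z_{is}Z_{it})=-\theta_s\theta_t$ for $s\ne t$. Expand
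\[
X_s-EX_s=\sum_{\emptyset\ne\cA\subset\{1,\ldots,n\}}c_{s,\cA}\prod_{i\in\cA}Z_{is},\qquad\text{so that}\qquad\var(X_s)=\sum_\cA c_{s,\cA}^2.
\]
Terms with different sets $\cA$ are uncorrelated, also across strata. A set of size $r$ contributes
\[
\sum_sc_{s,\cA}^2+(-1)^r\Big\{\Big(\sum_sc_{s,\cA}\theta_s^r\Big)^2-\sum_sc_{s,\cA}^2\theta_s^{2r}\Big\}
\]
to $\var(\sum_sX_s)$. For odd $r$ this is at most $(1+\max_t\theta_t^2)\sum_sc_{s,\cA}^2$. For even $r$ it is at most $(1+\sum_t\theta_t^4)\sum_sc_{s,\cA}^2$. Now use $\theta_t^2\le2p(t)$.
\end{proof}

\begin{lemma}\label{lem:oracle}
Assume (B1)--(B2) and $P\in\cP_n$. Let $\Delta(s)=D(s)/\rho_{n(s)}$ if $n(s)\ge2$ and $\Delta(s)=\tau(s)$ otherwise, and put $\tilde\tau=\sum_sn(s)\Delta(s)/n$. Given $S^{(n)}$, the $\Delta(s)$ are independent, with means $\tau(s)$ and second moments at most $C\{1+\tau(s)^2\}$. Moreover, $E(\tilde\tau-\tau)^2\le C/n$.

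If $(1-\eps)\lambda_n\to\infty$, then, uniformly over $\cP_n$,
\[
nE(\tilde\tau-\tau)^2-V(P)\to0,\qquad E\{\sqrt n(\tilde\tau-\tau)-L_1-L_2\}^2\to0,
\]
where
\[
L_1=\frac1{\sqrt n}\sum_i\{\tau(S_i)-\tau\},\qquad
L_2=\frac1{\sqrt n}\sum_i\frac{2A_i-1}{\pi_{A_i}}\{Y_i(A_i)-m(S_i)-A_i\tau(S_i)\}.
\]
\end{lemma}

\begin{proof}
Independence and unbiasedness follow from (B1)--(B2). For a stratum of size $j\ge2$, let $I$ indicate that both arms are present. Then
\[
j\,\var\{\Delta(s)\mid S^{(n)}\}=\sum_ac_{aj}\sigma_a^2(s)+d_j\tau(s)^2,\qquad
c_{aj}=\frac{E_{Q_j}(Ij/n_a)}{\rho_j^2},\quad d_j=\frac{j(1-\rho_j)}{\rho_j},
\]
with $I/n_a=0$ when $I=0$. Set $c_{a1}=d_1=0$. By (B2), $Q_j(|n_1/j-\pi|>\delta)\le C\delta^{-4}j^{-2}$ for every $\delta>0$. Since $Ij/n_a\le j$, it follows that $c_{aj}\to1/\pi_a$ and $d_j\to0$. In particular, both sequences are bounded. With $B_s\sim\Bin\{n-1,p(s)\}$,
\[
nE(\tilde\tau-\tau)^2=\var\{\tau(S_i)\}+\sum_sp(s)\,E\Big\{\sum_ac_{a,B_s+1}\sigma_a^2(s)+d_{B_s+1}\tau(s)^2\Big\}.
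\]
This is bounded. If $(1-\eps)\lambda_n\to\infty$, then $B_s\to\infty$ in probability, uniformly in $s$, which gives the first limit.

The mean square in the second limit equals the same sum over $s$, with $c_{aj}$ replaced by
\[
E_{Q_j}\Big\{\frac{n_a}j\Big(\frac{Ij}{\rho_jn_a}-\frac1{\pi_a}\Big)^2\Big\}=c_{aj}-\frac2{\pi_a}+\frac{E_{Q_j}(n_a/j)}{\pi_a^2}
\]
for $j\ge2$, and by a constant for $j=1$. This sequence is bounded and tends to zero, so the same argument applies.
\end{proof}

\subsection{Extrapolation to singleton strata}

\begin{lemma}\label{lem:weights}
Let $\lambda_n\le k\le n^{1/3}$, $|Kp'-1|\le\eps$ and $B\sim\Bin(n-1,p')$. For large $n$ and an absolute constant $C$,
\[
|Eu_k(B)|\le\eps^k,\qquad E\{(B+1)u_k(B)^2\}\le Ck^2e^{3k\eps}G_k .
\]
\end{lemma}

\begin{proof}
Write $B=\sum_{l<n}I_l$ with independent Bernoulli$(p')$ variables $I_l$. Let $\cA$ contain each index $l<n$ independently with probability $p=1/K$. Expanding the product in the definition of $u_k$ shows that
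\[
u_k(B)=T_k^{-1}E_\cA\Big[I\{|\cA|\ge k\}\prod_{l\in\cA}(1-KI_l)\Big].
\]
Hence $Eu_k(B)=E\{(1-Kp')^{|\cA|}\mid|\cA|\ge k\}$, which proves the first claim.

For the second, put $\eta=1/k$ and note that $B+1\le k(1+\eta)^B$. Write $u_k(B)^2$ using two independent sets $\cA,\cA'$, and first take the expectation over the $I_l$. An index lying in exactly $r$ of the two sets contributes the factor $\phi_r=E\{(1+\eta)^{I_l}(1-KI_l)^r\}$. Direct calculation gives
\[
|\phi_0|\le1+2\eta p,\qquad|\phi_1|\le\eps+2\eta,\qquad|\phi_2|\le(1+\eps+2\eta)K.
\]
Let $x=(k/\lambda_n)^{1/2}\ge1$. After taking absolute values, bound $I\{|\cA|\ge k\}$ by $x^{|\cA|-k}$, and likewise for $\cA'$. This yields
\begin{align*}
E\{(B+1)u_k(B)^2\}
&\le\frac{k}{T_k^2x^{2k}}\big\{(1-p)^2|\phi_0|+2p(1-p)x|\phi_1|+p^2x^2|\phi_2|\big\}^{n-1}\\
&\le\frac{k}{T_k^2x^{2k}}\big\{(1-p)^2+px^2(1+3\eps+8\eta)\big\}^{n-1}\\
&\le\frac{Ck(1-p)^{2(n-1)}e^{k+3k\eps}}{T_k^2x^{2k}}.
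\end{align*}
The last line uses $npx^2=k$, $p\le1/2$ and $kp\le k^2/n\le1$. By Stirling's formula,
\[
\frac{T_k}{(1-p)^{n-1}}\ge\binom{n-1}kp^k\ge\Big(1-\frac kn\Big)^k\frac{\lambda_n^k}{k!}\ge\frac c{\sqrt k\,G_k}.
\]
Since $e^kx^{-2k}=1/G_k$, the second claim follows.
\end{proof}

\begin{lemma}\label{lem:extrap}
Let $k\ge1$, and suppose that $\eps>0$ or $k=1$. There are $y_1,\ldots,y_k\in[0,\eps/2]$ and real numbers $\nu_1,\ldots,\nu_k$ such that $\sum_i\nu_i=1$, $\sum_i|\nu_i|\le(\eps/8)^{-(k-1)}$, and, for every $x>0$,
\[
\sum_{j\ge1}\frac{\{\sum_i\nu_if_{x(1-y_i)}(j)\}^2}{f_x(j)}\le\sum_{r\ge k}\frac{x^r}{r!}.
\]
\end{lemma}

\begin{proof}
For $k=1$, take $y_1=0$ and $\nu_1=1$. For $k\ge2$, let the $y_i$ be the $k$ extreme points of the Chebyshev polynomial $\mathsf T_{k-1}$, mapped affinely onto $[0,\eps/2]$. Let $\nu_i$ be the value at $1$ of the $i$th Lagrange basis polynomial. The $\nu_i$ alternate in sign, so interpolating the Chebyshev polynomial gives
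\[
\sum_i|\nu_i|=\mathsf T_{k-1}(4/\eps-1)\le(8/\eps)^{k-1}.
\]
Put $\kappa_r=1-\sum_i\nu_iy_i^r$. Interpolation is exact in degree less than $k$, so $\kappa_r=0$ for $r<k$. In particular, $\sum_i\nu_i=1$. For $r\ge k$, Newton's remainder formula gives
\[
\kappa_r=\prod_i(1-y_i)\sum_{t=0}^{r-k}h_t(y_1,\ldots,y_k),
\]
where $h_t$ is the complete homogeneous symmetric polynomial of degree $t$. As $\sum_{t\ge0}h_t(y_1,\ldots,y_k)=\prod_i(1-y_i)^{-1}$, we have $0\le\kappa_r\le1$.

For $y,y'\in[0,1]$, summing the exponential series gives
\[
\sum_{j\ge0}\frac{f_{x(1-y)}(j)f_{x(1-y')}(j)}{f_x(j)}=e^{xyy'}=\sum_{r\ge0}\frac{x^r}{r!}(yy')^r.
\]
Apply this identity at the points $y_1,\ldots,y_k,1$ with weights $\nu_1,\ldots,\nu_k,-1$. We obtain
\[
\sum_{j\ge0}\frac{\{\sum_i\nu_if_{x(1-y_i)}(j)-f_0(j)\}^2}{f_x(j)}=\sum_{r\ge0}\frac{x^r}{r!}\kappa_r^2\le\sum_{r\ge k}\frac{x^r}{r!}.
\]
Since $f_0(j)=0$ for $j\ge1$, dropping the term $j=0$ completes the proof.
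\end{proof}

\end{document}
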